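# Conditional simulation of cooperative auto-models from typical data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Gibbs sampler for the hidden part of a Markov field, given the observed part. For two classes of cooperative fields, we prove that it converges in polynomial time when the data are drawn from the model itself. The first class consists of binary fields of bounded degree whose unconditional sampler contracts at some fixed time, observed through independent noise with bounded likelihood ratios. The second consists of mixed-state auto-normal fields on arbitrary graphs, with nonnegative Gaussian interactions, bounded Gaussian susceptibility, bounded weights at zero, small intercepts, and no interaction between the zero indicators of hidden sites. In this second class, unfavourable data can require exponential time, and typical data can require a power of the number of sites. For stationary symmetric mixed auto-normal dynamics under the same conditions, we deduce polynomial-time algorithms to simulate the transitions and to approximate their normalizing constants.

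**Keywords:** mixed-state variable, auto-models, Gibbs sampler, conditional simulation, mixing time

## 1 Introduction

This paper concerns the simulation of a Markov field of which a part has been observed. The problem occurs in image restoration ([9]) and in the completion of rainfall or motion maps. It is also built into the Markov chains of Markov fields of [11], where each frame is a Gibbs field given the previous one. Hardouin and Crivelli ([13]) developed these chains for data made of zeros and continuous values, using the mixed-state version ([14]) of Besag's auto-models ([3]). They regard the normalizing constant of the transition as intractable, and their application leaves out the instantaneous interactions.

The data act on the hidden sites as an external field of arbitrary signs. For ferromagnetic Ising models with such fields, approximating the normalizing constant is as hard as approximately counting independent sets in bipartite graphs ([10]). The literature offers two ways around this.

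One is to seek bounds valid for all fields. This works for Ising models up to the critical temperature, because zero field maximizes their correlations ([7], [2]; see [1] for more general spins). For mixed-state fields no such bound can hold, as we show in section 4.5.

The other is to take independent random fields. Strong fields are treated on bounded degree graphs in [15] and [12]. The closest work to ours is [8], on the lattice. It obtains polynomial mixing from a warm start, and a sampling algorithm, when the *disordered* model has weak spatial mixing on average; it obtains mixing from any start under strong spatial mixing on average. For fields produced by observations, [21] shows that uniqueness of a monotone Gibbs measure survives conditioning, but gives no convergence time.

We assume that the data follow the model, and we impose no mixing condition on the conditional law. We prove that the mean total variation distance to that law is at most a polynomial in the number of sites times $t^{-\kappa}$.

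- Theorem 1 covers cooperative binary fields of bounded degree, under a contraction condition on the unconditional sampler and a bound on the likelihood ratios of the noise.
- Theorem 2 covers cooperative, nearly centred mixed auto-normal fields on any graph, without interactions between hidden zero indicators. The exponent depends only on bounds for the Gaussian susceptibility and the weight of the zeros. Both bounds may be arbitrarily large.

The proofs follow the sampler started from above. If it has almost stopped moving, then it reacts to a change of one observation almost as an equilibrium law would, that is by Bayes' formula. After averaging over the data, this is incompatible with staying above the true law. So the sampler must cover a fixed fraction of its remaining distance whenever the time is multiplied by eight. Varying one observation at a time is the idea of the cavity method ([18]). Bounding the departure from equilibrium response by a relaxation rate appears in [6], in terms of entropy production. Our bounds, Lemmas 3 and 5, use the order structure instead.

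Section 2 gives the setting. We treat binary fields in section 3, where the argument is shortest, and mixed auto-normal fields in section 4. Section 5 applies the result to the spatio-temporal dynamics.

## 2 Cooperative fields and their Gibbs sampler

### 2.1 Setting

Let $S$ be a set of $n$ sites and $B\subset S$ the set of hidden sites. In both our models, the conditional law of the hidden variables has the form
$$\mu_\theta(dx)\propto e^{\langle\theta,x\rangle}\mu_0(dx),\qquad x\in\mathbb R^B,$$
where $\theta$ is a function of the data. Vectors are ordered coordinatewise, and "increasing" is meant in the wide sense. We write $\|\cdot\|$ for the total variation distance and $\mathbf 1$ for the vector of ones.

We call the field *cooperative* if its density $f$ with respect to a product measure satisfies $f(x\vee x')f(x\wedge x')\ge f(x)f(x')$. Its local conditional laws are then stochastically increasing in the other coordinates and in $\theta$. Moreover $\mu_\theta$ is *associated*: two increasing functions have a nonnegative covariance ([16]).

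The Gibbs sampler redraws each hidden site from its local conditional law at the times of a Poisson clock of rate one. If $E_i$ denotes conditional expectation given all coordinates but $x_i$, its generator is $\sum_{i\in B}(E_i-I)$. Its semigroup $P_t=P_t^\theta$ is self-adjoint in $L^2(\mu_\theta)$. We set
$$D_if=E_i[(x_i-E_ix_i)f].$$

In the *common coupling*, several samplers use the same clocks and apply their local quantile functions to the same uniform variables. This coupling preserves the order. Hence, for increasing $f$, the function $P_t^\theta f(x)$ is increasing in both $x$ and $\theta$.

### 2.2 Relaxation from above

All laws below have Gaussian tails, and all functions grow at most exponentially. The first lemma is standard, see [20].

**Lemma 1** *Let $\nu_0=h_0\mu_\theta$ be a probability with $h_0$ increasing, and let $\nu_t=\nu_0P_t$. Then $\nu_t$ has the increasing density $h_t=P_th_0$, and $D_ih_t\ge0$. For increasing $f$, $\nu_t(f)$ decreases with $t$ and is at least $\mu_\theta(f)$. The excess $u_i(t)=\nu_t(x_i)-\mu_\theta(x_i)$ satisfies*
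$$-u_i'(t)=\mu_\theta(D_ih_t).\tag{1}$$

Proof: The formula for $h_t$ follows from self-adjointness. The derivative of $\nu_t(f)$ equals $-\sum_i\mu_\theta[E_i(h_tf)-E_ih_t\,E_if]$, and two increasing functions of one variable have a nonnegative covariance. Association gives $\nu_t(f)\ge\mu_\theta(f)$. ∎

**Lemma 2** *Let $G\ge0$ be decreasing and absolutely continuous, with $G(0)\le A$. Assume that for almost all $t\ge4$,*
$$G(t)\le C\{-G'(t)+G(t/4)-G(t)\}+At^{-1/2}.$$
*Then $G(t)\le C'At^{-\kappa}$ for $t\ge1$, where $C'$ and $\kappa>0$ depend only on $C$.*

Proof: For $s\ge1$, averaging over $[4s,8s]$ gives $G(8s)\le2C\{G(s)-G(8s)\}+As^{-1/2}$. Thus $G(8s)\le\varrho\,G(s)+As^{-1/2}$, with $\varrho=\max\{1/2,\,2C/(1+2C)\}<1$. Iteration gives $G(8^k)\le8A\varrho^k$. ∎

In each of the next two sections, $C$ denotes a constant that may change from line to line. It depends only on the parameters named in the theorem.

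## 3 The binary case

Here $B=S$ and the hidden field $X$ has law $\mu=\mu_0$ on $\{0,1\}^S$. We write $p_j(x)=\mu(X_j=1\mid x_l,\ l\ne j)$ and $M(x)=\sum_jx_j$. Let $\nabla_jf$ be the change of $f$ when $x_j$ goes from 0 to 1, and let $\mathrm{Lip}_j(f)=\max|\nabla_jf|$. We set the following conditions.

**[A1]** $\mu$ is a positive cooperative Markov field on a graph of maximal degree $d$.

**[A2]** There is a time $t_0$ such that $\nabla_jP^0_{t_0}M\le1/2$ everywhere, for all $j$.

**[A3]** Given $X$, the observations $Y_j$ are independent, and the law of $Y_j$ depends only on $X_j$. The log-likelihood ratio $\theta_j=\theta_j(Y_j)$ of $X_j=1$ against $X_j=0$ lies in $[-U,U]$.

Condition [A2] concerns the sampler without data: one initial discrepancy leaves on average at most half a discrepancy at time $t_0$. The law of $X$ given $Y$ is $\mu_\theta$.

**Theorem 1** *Under [A1]–[A3], there are $C$ and $\kappa>0$, depending only on $d$, $t_0$ and $U$, such that for $t\ge1$,*
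$$\mathbb E\max_x\|P_t^\theta(x,\cdot)-\mu_\theta\|\le Cn\,t^{-\kappa}.$$

We start the sampler from $\mathbf 1$, so that Lemma 1 applies, and we set $\Delta_l=u_l(t/2)-u_l(t)$. The next lemma compares two values of one observation.

**Lemma 3** *Let $\hat\theta$ be obtained from $\theta$ by adding $a\ge0$ to $\theta_j$, and mark with a hat the objects attached to $\hat\theta$. If $f\ge0$ vanishes on $\{x_j=0\}$, then*
$$\mu_\theta\big(e^{a(x_j-1)}\big)\,\hat\nu_t(f)\le\nu_t(f)+\|f\|_\infty\Delta_j+2\sum_l\mathrm{Lip}_l(f)\,\hat\Delta_l .$$

Proof: Consider the measure $\pi_t=e^{a(x_j-1)}\nu_t$. Its density with respect to $\mu_{\hat\theta}$ is a constant multiple of $h_t$. Since $h_s$ is increasing, $h_t=P_{t-s}h_s\le\hat P_{t-s}h_s$. Hence $\pi_t\le\pi_s\hat P_{t-s}$ as measures, for $s\le t$. As $\pi_0=\delta_{\mathbf 1}$, we also have $\pi_s\le\hat\nu_s$.

Take $s=t/2$. The positive measure $\pi_s\hat P_s-\pi_t$ has mass $(1-e^{-a})\Delta_j$. Therefore
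$$\nu_t(f)=\pi_t(f)\ge\pi_s(\hat P_sf)-\|f\|_\infty\Delta_j\ge\pi_s(1)\,\hat\nu_t(f)-\hat\nu_s\big(|\hat P_sf-\hat\nu_tf|\big)-\|f\|_\infty\Delta_j .$$
By Lemma 1, $\pi_s(1)\ge\mu_\theta(e^{a(x_j-1)})$. The common coupling gives
$$|\hat P_sf(x)-\hat P_sf(\mathbf 1)|\le\sum_l\mathrm{Lip}_l(f)\{(\hat P_sx_l)(\mathbf 1)-(\hat P_sx_l)(x)\}.$$
The integral of the right side against $\hat\nu_s$ is $\sum_l\mathrm{Lip}_l(f)\hat\Delta_l$. Replacing the constant $\hat P_sf(\mathbf 1)$ by the mean $\hat\nu_tf$ at most doubles this bound. ∎

Proof of Theorem 1: Let $\bar\nu_t=\mathbb E\,\nu_t$ be the average over the data. Since $\mathbb E\,\mu_\theta=\mu$,
$$G(t):=\mathbb E\sum_ju_j(t)=\bar\nu_t(M)-\mu(M).$$

*Step 1: a local expression.* We use the unconditional sampler as in Stein's method ([4]). By [A2], the function $M/2-P^0_{t_0}M$ is increasing, so $\bar\nu_t(P^0_{t_0}M)-\mu(M)\le G(t)/2$. Put $F=\int_0^{t_0}P_s^0M\,ds$ and $a_j=\nabla_jF\ge0$. Applying the generator to $F$ gives $M-P^0_{t_0}M=\sum_j(x_j-p_j)a_j$. Thus
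$$G(t)\le2\sum_j\mathbb E\,\nu_t[(x_j-p_j)a_j].\tag{2}$$

Let $f_j=x_j(1-p_j)a_j$. We claim that
$$\max_j\|a_j\|_\infty\le C,\qquad\max_l\sum_j\mathrm{Lip}_l(f_j)\le C.\tag{3}$$
The value at site $k$ at a time $s\le t_0$ can depend on the initial value at $j$ only if a chain of successive updates leads from $j$ to $k$. This has probability at most
$$b_{jk}=\sum_{r\ge\mathrm{dist}(j,k)}(dt_0)^r/r!\,.\tag{4}$$
Hence $a_j\le t_0\sum_kb_{jk}$ and $\mathrm{Lip}_l(a_j)\le t_0\sum_k\sqrt{b_{jk}b_{lk}}$. The matrix $(\sqrt{b_{jk}})$ has bounded row sums, and $p_j$ depends on at most $d$ sites. This proves (3).

*Step 2: varying one observation.* Fix $j$ and all observations but $Y_j$. A superscript $w$ indicates that $\theta_j=w$. The local probability of 1 becomes $p_j^w=p_j/\{p_j+e^{-w}(1-p_j)\}$. Checking both values of $x_j$, we find
$$(x_j-p_j)a_j=(1-e^{-w})f_j+a_j\{p_j+e^{-w}(1-p_j)\}(x_j-p_j^w).$$
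The coefficient of $x_j-p_j^w$ lies in $[0,C]$ and does not depend on $x_j$. By (1), the integral of the last term against $\nu_t^w$ is at most $-C(u_j^w)'(t)$.

Let $R$ be the law of $\theta_j$ given $X_j=0$. Its law given $X_j=1$ is $e^wR(dw)$. So its law given the other observations is $Z(w)R(dw)$, where $Z(w)=\mu^0(e^{wx_j})\in[e^{-U},e^U]$. Put $\Psi(w)=Z(w)e^{-w}\nu_t^w(f_j)$. Since $\int e^wR(dw)=1$,
$$\int(1-e^{-w})\nu_t^w(f_j)Z(w)R(dw)=\iint_{w<\hat w}(e^{\hat w}-e^w)\{\Psi(\hat w)-\Psi(w)\}R(dw)R(d\hat w).\tag{5}$$
For $a=\hat w-w$ we have $\mu^w(e^{a(x_j-1)})=Z(\hat w)e^{-\hat w}/\{Z(w)e^{-w}\}$. Lemma 3 therefore gives
$$\Psi(\hat w)-\Psi(w)\le C\Delta_j^w+C\sum_l\mathrm{Lip}_l(f_j)\Delta_l^{\hat w}.$$
Since $R\le e^UZR$, the mean of (5) over the other observations is at most $C\,\mathbb E\Delta_j+C\sum_l\mathrm{Lip}_l(f_j)\,\mathbb E\Delta_l$.

*Step 3: conclusion.* We sum over $j$ and use (2) and (3):
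$$G(t)\le C\{-G'(t)+G(t/2)-G(t)\}.$$
Lemma 2 gives $G(t)\le Cnt^{-\kappa}$. Exchanging the states 0 and 1 gives the same bound for the sampler started from the null configuration. In the common coupling all samplers lie between these two, so they all agree except with mean probability $Cnt^{-\kappa}$. ∎

**Example**

Consider a translation invariant cooperative specification of finite range on $\mathbb Z^p$, with exponential weak spatial mixing. By [17], its two extreme samplers differ at a given site with a probability that decays exponentially in time. For fixed $t$, the same probability $\delta_N(t)$ on the torus of side $N$ converges to its value on $\mathbb Z^p$. By (4), one discrepancy produces on average $O(t^p\delta_N(t)+e^{-t})$ discrepancies at time $t\geq1$. So [A2] holds with a single $t_0$ on all large tori.

By [19], this covers the ferromagnetic nearest neighbour Ising (auto-logistic) model in every dimension, at every temperature if its external field is nonzero. Note that particular data may cancel that field and put the conditional law at phase coexistence.

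## 4 The mixed auto-normal case

### 4.1 The general case

Let $\delta^*(s)=1_{\{s\ne0\}}$. We consider the law $\mu$ on $\mathbb R^S$ proportional to
$$e^{Q(x)}\prod_{i\in S}\Big\{z_i\delta_0(dx_i)+\frac{dx_i}{\sqrt{2\pi}}\Big\},$$
$$Q(x)=\sum_i\Big(c_ix_i-\frac{x_i^2}2\Big)+\sum_{\{i,j\}}\{k_{ij}x_ix_j+e_{ij}\delta^*(x_i)\delta^*(x_j)\},\tag{6}$$
with $z_i\ge0$. Up to a scaling of the coordinates, this is the form of the energy in section 4.2 of [13]. A site with $z_i=0$ is purely Gaussian. Given the other sites, $X_i$ has the law
$$q_{m,\zeta}=\gamma\,\delta_0+(1-\gamma)N(m,1),\qquad\gamma=\frac{\zeta}{\zeta+e^{m^2/2}},$$
with parameters $m_i=c_i+\sum_jk_{ij}x_j$ and $\zeta_i=z_i\exp\{-\sum_je_{ij}\delta^*(x_j)\}$.

We observe $Y=X_O$, where $O=S\setminus B$ and $X\sim\mu$. Let $K=(k_{ij})$, a symmetric matrix with zero diagonal. For given numbers $\chi\ge1$ and $z\ge0$, we set the following conditions.

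**[C1]** $k_{ij}\ge0$, the matrix $I-K$ is positive definite, and the row sums of $\Gamma=(I-K)^{-1}$ are at most $\chi$.

**[C2]** $e_{ij}=0$ for $i,j\in B$, and $z_i\exp(\sum_j|e_{ij}|)\le z$ for $i\in B$.

**[C3]** $|c_i|\le c_0:=1/\{2(1+z)\chi^3\}$ for all $i$.

The number $\chi$ bounds the Gaussian susceptibility. If $k_{ij}\geq0$ and $\sum_jk_{ij}\le\rho<1$, a uniform version of condition (AG) of [13], then [C1] holds with $\chi=1/(1-\rho)$. The degrees and the geometry of the graph are unrestricted.

By [C2], the weights $\zeta_i\le z$ of the hidden sites depend only on the position of the zeros of $Y$. With these weights fixed, the law of $X_B$ given $Y$ is a cooperative field $\mu_\theta$, where $\theta=c_B+K_{BO}Y$.

**Theorem 2** *Under [C1]–[C3], there are $C$ and $\kappa>0$, depending only on $\chi$ and $z$, with the following property. For every starting point $x(Y)\in[-R,R]^B$ depending measurably on the data, and every $t\ge1$,*
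$$\mathbb E\,\|P_t^\theta(x(Y),\cdot)-\mu(\,\cdot\mid Y)\|\le Cn(n+R)\,t^{-\kappa}.$$

By Markov's inequality, a number of updates polynomial in $n$, $R$ and $1/\epsilon$ gives accuracy $\epsilon$, for all data outside a set of probability $\epsilon$.

In sections 4.2 and 4.3 the data are fixed, and the constants do not depend on them.

### 4.2 Comparison with the Gaussian sampler

For $A\subset S$ let $\Gamma^A=(I-K_{AA})^{-1}=\sum_{r\ge0}K_{AA}^r$. Its entries lie between 0 and those of $\Gamma$. Put
$$v=\Gamma^B\mathbf 1,\qquad\xi=\Gamma^B\theta,\qquad\Lambda=1+z.$$
Then $1\le v_i\le\chi$ and $K_{BB}v=v-\mathbf 1\le(1-1/\chi)v$. Let $X(t)$ be the Gibbs sampler. Let $W(t)$ be the Gaussian sampler obtained by setting all $\zeta_i$ to zero; its invariant law is $N(\xi,\Gamma^B)$.

**Lemma 4** *There is $\beta=\beta(z)>0$ such that the following hold.*

*(i) In the common coupling, if $b\ge\beta$ and $|X-W|\le bv$ at time 0, then this holds at all times.*

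*(ii) $\|P_t(x,\cdot)-P_t(x',\cdot)\|\le\chi ne^{-t}+\chi e^{\Lambda t}|x-x'|_1$. The distance at time $t$ between the Gaussian sampler started at $x$ and its invariant law is at most*
$$\epsilon_t(x):=C(n+|x-\xi|_1)e^{-t/\chi}.$$

*(iii) One can couple $W\sim N(\xi,\Gamma^B)$, $X^*\sim\mu_\theta$ and $X^\pm\sim\mu_{\theta\pm2\beta\mathbf 1}$ so that*
$$X^-\le W-\beta v\le X^*\le W+\beta v\le X^+\le W+3\beta v.$$

Proof: (i) We first show that $q=q_{m,\zeta}$ lies stochastically between $N(m-\beta,1)$ and $N(m+\beta,1)$. By symmetry it suffices to treat the upper bound. Let $\Phi$ be the normal distribution function. For $s\ge s_0(z)$,
$$q(]m+s,\infty[)\le1-\Phi(s)+ze^{-s^2/2}\le1-\Phi(s-1).$$
For $s\le s_0$ we use $1-\gamma\ge1/\Lambda$, which gives $q(]-\infty,m+s])\ge\Phi(s)/\Lambda$. The ratio $\Phi(s-\beta)/\Phi(s)$ increases with $s$, because $\Phi$ is log-concave. So it is at most $1/\Lambda$ on $]-\infty,s_0]$ once $\beta\ge1$ is large enough.

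The quantiles of $q$ and $N(m,1)$ thus differ by at most $\beta$. After an update at $i$, we get $|X_i-W_i|\le b(v_i-1)+\beta\le bv_i$.

(ii) The laws $q_{m,\zeta}$ form an exponential family in $m$, with variance at most $1+zm^2e^{-m^2/2}\le\Lambda$. Their likelihood ratios are monotone, so the maximal coupling of two of them is ordered. Under that coupling, the mean absolute difference and the probability of disagreement are both at most $\Lambda|m-m'|$.

Use this coupling at each update of two samplers $X$ and $X'$. Put $a=\sum_iv_i\mathbb E|X_i-X_i'|$, $p=\sum_iv_i\mathbb P(X_i\ne X_i')$ and $\lambda=\Lambda(1-1/\chi)-1$. Then $a'\le\lambda a$ and $p'\le-p+(\lambda+1)a$. Hence
$$p(t)\le\chi ne^{-t}+\chi e^{\lambda t}|x-x'|_1.$$
This gives the first bound. For the Gaussian sampler we may take $\Lambda=1$, so that $\lambda=-1/\chi$, and we integrate $x'$ against the invariant law.

(iii) Start both samplers from the same point, drawn from $\mu_\theta$. By (i) and (ii), a limit point of their joint laws couples $\mu_\theta$ and $N(\xi,\Gamma^B)$ within $\beta v$. We apply this also to $\theta\pm2\beta\mathbf 1$, which shifts the Gaussian law by $\pm2\beta v$, and glue the three couplings along $W$. ∎

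From now on $\nu_0=\mu_{\theta+2\beta\mathbf 1}$. Its density $h_0$ is proportional to $H(x)=\exp(2\beta\sum_ix_i)$, so Lemma 1 applies. By (iii), $u_i(0)\le4\beta\chi$.

This law replaces the maximal configuration of section 3. Indeed, by Lemma 4, the sampler started at $x$ can be coupled at time $r$ below a variable of law $\nu_0$, except with probability $\epsilon_r(x)$. For bounded increasing $f$, we apply this to $P_rf$ and obtain
$$P_{2r}f(x)\le\nu_r(f)+2\|f\|_\infty\,\epsilon_r(x).\tag{7}$$

### 4.3 Response to the data

**Lemma 5** *Let $\eta:\mathbb R^B\to[0,\chi]$, and let $\ell$ be a bounded function such that $\ell+\eta$ and $\ell-\eta$ are increasing. For $i\in B$ and $t=4r\ge4$,*
$$\mu_\theta\Big(\eta\,\frac{\partial h_t}{\partial\theta_i}\Big)\le\chi\{u_i(r)-u_i(t)\}+C\{\nu_r(\ell)-\nu_t(\ell)\}+Cn(1+\|\ell\|_\infty)\,t^{-1/2}.$$

Proof: *Step 1: the derivative.* We have $h_t=P_tH/\mu_\theta(H)$. The derivative in $\theta_i$ of the generator is $D_i$, and that of $\ln\mu_\theta(H)$ is $u_i(0)$. Thus
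$$\frac{\partial h_t}{\partial\theta_i}=\int_0^tP_{t-s}D_ih_s\,ds-u_i(0)h_t.\tag{8}$$
To justify the differentiation, condition on the clocks. The score is then a sum of martingale differences of variance at most $\Lambda$, one for each update of $i$. By Lemma 4(i), the moments of $H(X(t))$ are bounded uniformly in the clocks and locally uniformly in $\theta$. So we may differentiate under the expectation.

By (1), the function (8) has norm at most $2u_i(0)\le C$ in $L^1(\mu_\theta)$. Since $\int_0^t\mu_\theta(D_ih_s)ds\le u_i(0)$ and $\eta\ge0$,
$$\mu_\theta\Big(\eta\,\frac{\partial h_t}{\partial\theta_i}\Big)\le\int_0^t\mu_\theta\big[D_ih_s\,(P_{t-s}\eta-\nu_t\eta)\big]ds.\tag{9}$$

Let $\omega$ equal 1 on $[0,r]$, decrease linearly to 0 on $[r,2r]$, and vanish afterwards. The part of (9) weighted by $1-\omega$ is at most $\chi\{u_i(r)-u_i(t)\}$. The other part is $J(P_{2r}\eta-\nu_t\eta)$, where
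$$J(\varphi)=\int_0^{2r}\omega(s)\,\mu_\theta\big[D_ih_s\,P_{2r-s}\varphi\big]ds.$$
This defines a positive measure $J$ of mass at most $u_i(0)\le C$.

Now $\eta$ is the difference, and $\ell$ the sum, of the increasing functions $(\ell\pm\eta)/2$. It is therefore enough to prove that, for $f$ increasing with $\|f\|_\infty\le1$,
$$|J(P_{2r}f-\nu_tf)|\le C\delta+Cnr^{-1/2},\qquad\text{where }\delta=\nu_r(f)-\nu_t(f)\ge0.\tag{10}$$

*Step 2: a formula on paths.* Run $X$ from $\nu_0$. By Lemma 4, it stays within $3\beta v$ of a stationary Gaussian sampler $W$. At an update of site $i$ at time $s$, let $\psi_s$ be the mean of the local law that is used. Summing over these updates, define
$$V=\sum_s\omega(s)\{X_i(s-)-X_i(s)\}=X_i(0)-\frac1r\int_r^{2r}X_i(s)\,ds,$$
$$N=\sum_s\omega(s)\{X_i(s)-\psi_s\}.$$
We have $\mathbb EV^2\le C$. Since $N$ is a sum of martingale differences, $\mathbb EN^2\le2\Lambda r$.

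For bounded $\varphi$, the Markov property and the unit rate of the clock give
$$\mathbb E[(V+N)\varphi(X(2r))]=\int_0^{2r}\omega(s)\,\nu_s\big[(x_i-E_ix_i)E_iP_{2r-s}\varphi\big]ds=J(\varphi),\tag{11}$$
$$\mathbb E[N\varphi(X(2r))]=\int_0^{2r}\omega(s)\,\nu_s(D_iP_{2r-s}\varphi)\,ds.$$

Suppose that $\varphi$ is decreasing and $0\le\varphi\le2$. The last integral is then nonpositive, so $J(\varphi)\le\mathbb E[V\varphi(X(2r))]$. We bound the two terms of $V$ in turn. As $\nu_0$ is associated and $P_{2r}\varphi$ is decreasing,
$$\mathbb E[(X_i(0)-\xi_i)\varphi(X(2r))]\le\{\nu_0(x_i)-\xi_i\}\,\nu_{2r}(\varphi)\le3\beta\chi\,\nu_{2r}(\varphi).$$
The time average of $X_i$ over $[r,2r]$ is within $3\beta\chi$ of that of $W_i$. The latter has mean $\xi_i$ and variance at most $2\chi^2/r$, because
$$\mathrm{Cov}(W_i(0),W_i(s))=\big(e^{-s(I-K_{BB})}\Gamma^B\big)_{ii}\le\chi e^{-s/\chi}.$$
We conclude that
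$$J(\varphi)\le6\beta\chi\,\nu_{2r}(\varphi)+Cr^{-1/2}.\tag{12}$$

*Step 3: proof of (10).* The function $\phi=\nu_r(f)-P_{2r}f$ is decreasing, with $|\phi|\le2$ and $\nu_{2r}(\phi)=\delta$. By (7), its negative part satisfies $\phi_-\le2\epsilon_r$. Hence $\phi_-$ has norm at most $Cne^{-r/\chi}$ in $L^2(\nu_{2r})$. This gives
$$\nu_{2r}(\phi_+)\le\delta+Cne^{-r/\chi},\qquad J(\phi_-)\le Cn\sqrt r\,e^{-r/\chi},$$
the second bound by (11) and the Cauchy–Schwarz inequality. Since $P_{2r}f-\nu_tf=\delta-\phi$, the left side of (10) is at most $C\delta+J(\phi_+)+J(\phi_-)$. Applying (12) to $\phi_+$ proves (10). ∎

### 4.4 Proof of Theorem 2

The sign excess $\tilde u_i(t)=(\nu_t-\mu_\theta)(\mathrm{sgn}\,x_i)$ is nonnegative and decreasing, by Lemma 1. We average over the data and set
$$g=\mathbb E\sum_{i\in B}u_i,\qquad\tilde g=\mathbb E\sum_{i\in B}\tilde u_i,\qquad G=g+\tilde g.$$
These functions are decreasing and absolutely continuous, and $G(0)\le Cn$.

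*Step 1: an identity for mixed states.* For $x\in\mathbb R^S$, let $A=\{j:x_j\ne0\}$. Put $\tau_j=(\Gamma^A\mathbf 1)_j$ for $j\in A$, and $\tau_j=0$ otherwise. Since $x$ vanishes outside $A$,
$$\sum_{j\in S}x_j=\sum_{j\in S}\tau_j(x_j-m_j)+\sum_{j\in S}c_j\tau_j.\tag{13}$$
The number $\tau_j$ is the total $K$-weight of the walks from $j$ that stay in $A$. So $0\le\tau_j\le(\Gamma\mathbf 1)_j\le\chi$. Adding a site $l$ to $A$ adds only walks that visit $l$. It therefore changes $\tau_j$ by at most $\chi\Gamma_{jl}$.

We regard $h_t$ as a function on $\mathbb R^S$. Its conditional mean given $Y$ is 1. Also, each term $\tau_j(x_j-m_j)$ has mean zero under $\mu$. Integrating (13) against $(h_t-1)\mu$ gives
$$g(t)=\sum_{j\in S}\mu[h_t\tau_j(x_j-m_j)]+\mathbb E(\nu_t-\mu_\theta)\Big(\sum_jc_j\tau_j\Big).\tag{14}$$
When $x_l$ increases and $l$ enters or leaves $A$, its sign increases by one. Hence $c_0\chi^2\sum_{l\in B}\mathrm{sgn}\,x_l-\sum_jc_j\tau_j$ is increasing in $x_B$. The last term of (14) is thus at most $c_0\chi^2\tilde g(t)$.

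*Step 2: hidden sites.* Let $j\in B$ and fix the other coordinates. Let $\sigma\geq0$ be the covariance of $x_j$ and $h_t$ under $N(m_j,1)$. Then $E_j[h_t\tau_j(x_j-m_j)]\le\chi(1-\gamma)\sigma$.

Write $D_jh_t$ as half the mean of $(x_j-x_j')\{h_t(x_j)-h_t(x_j')\}$, for two independent draws from the local law. This product is nonnegative. Keeping only the event that both draws are nonzero gives $D_jh_t\ge(1-\gamma)^2\sigma$. Since $1-\gamma\ge1/\Lambda$, equation (1) shows that the hidden sites contribute at most $-\chi\Lambda g'(t)$ to (14).

*Step 3: observed sites.* Let $j\in O$. Given the other coordinates and $x_j\ne0$, the variable $x_j$ has law $N(m_j,1)$. On this event $\tau$ and the weights $\zeta_i$ are constant, and $h_t$ depends on $x_j$ only through $\theta$. Gaussian integration by parts applies, because (8) is integrable. It gives
$$\sum_{j\in O}\mu[h_t\tau_j(x_j-m_j)]=\sum_{i\in B}\mathbb E\,\mu_\theta\Big(\eta_i\frac{\partial h_t}{\partial\theta_i}\Big),\qquad\eta_i=\sum_{j\in O}k_{ij}\tau_j.$$

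As $K\Gamma=\Gamma-I$, we have $0\le\eta_i\le\chi$, and adding $l$ to $A$ changes $\eta_i$ by at most $\chi\Gamma_{il}$. So Lemma 5 applies with $\ell_i=\chi\sum_{l\in B}\Gamma_{il}\,\mathrm{sgn}\,x_l$. Summing over $i$ and using [C1], we see that the observed sites contribute at most
$$C\{G(t/4)-G(t)\}+Cn^2t^{-1/2}.$$

*Step 4: signs and means.* The map $m\mapsto q_{m,\zeta}(\mathrm{sgn})$ has derivative in $[0,\Lambda]$. So $\Lambda m_i-E_i\,\mathrm{sgn}\,x_i$ is increasing in $x_B$. This gives $\tilde u_i'+\tilde u_i\le\Lambda\sum_{l\in B}k_{il}u_l$. The column sums of $K$ are at most $\chi$, hence
$$\tilde g\le-\tilde g'+\Lambda\chi g.\tag{15}$$
By the choice of $c_0$, it follows that $c_0\chi^2\tilde g\le-\tilde g'+g/2$. We insert all these bounds in (14) and use (15) once more:
$$G(t)\le C\{-G'(t)+G(t/4)-G(t)\}+Cn^2t^{-1/2}.$$

Lemma 2 gives $G(t)\le Cn^2t^{-\kappa_0}$ for some $\kappa_0\in\,]0,1]$. The conditions are invariant under $(x,c)\mapsto(-x,-c)$. So the same bound holds for the deficit of the sampler started from $\mu_{\theta-2\beta\mathbf 1}$.

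*Step 5: an arbitrary start.* We may assume $t\ge3$; put $s=t/3$. First run the sampler from $x$ for a time $s$. By Lemma 4, outside an event of probability $\epsilon_s(x)$, both its state and a variable $X^*\sim\mu_\theta$ lie between variables $X^\pm\sim\mu_{\theta\pm2\beta\mathbf 1}$.

Next run these four configurations for a time $s$ in the common coupling. By Step 4, the $\ell^1$ distance between the two outer ones has mean at most $Cn^2s^{-\kappa_0}$, the data being averaged too.

Finally, apply Lemma 4(ii) to the two inner ones for a time $s'=\kappa_0\ln s/(1+\Lambda)\le s$. The mean distance at time $2s+s'$, and so at time $t$, is at most
$$\mathbb E\,\epsilon_s(x(Y))+\chi ne^{-s'}+Cn^2e^{\Lambda s'}s^{-\kappa_0}.$$

Given its support $A$, the field $X$ has law $N(\Gamma^Ac_A,\Gamma^A)$ on $A$. Hence $\mathbb EX_j^2\le C$ and $\mathbb E|\xi|_1\le Cn$. The theorem follows with $\kappa=\kappa_0/(1+\Lambda)$. ∎

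### 4.5 An example

Theorem 2 cannot be extended to all data, and its polynomial time cannot be improved to $n^{o(1)}$.

**Proposition 1** *There are sequences of models satisfying [C1]–[C3], with $\chi=2$, $z=e^{200}$, $c=0$ and $e_{ij}=0$, for which the distance between the sampler started at 0 and its target tends to 1:*

*(i) at time $e^{4n}$, for a set of data of positive probability;*

*(ii) for another sequence, at time $n^{\kappa'}$ with $\kappa'>0$ fixed, for data of probability tending to 1.*

Proof: (i) Take $N$ hidden sites, $N$ even, with $k_{ij}=1/(4N)$ between any two of them and $z_i=e^{200}$. Join each of them, with coefficient $1/4$, to its own purely Gaussian observed site. Then $n=2N$, and the row sums of $K$ are at most $1/2$.

Call the data bad if all $\theta_i$ lie in $[\sqrt{306},\sqrt{312}]$. The conditional probability of a support $A\subset B$ of size $a$, divided by that of the empty support, is
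$$w(A)=e^{-200a}(\det\Gamma^A)^{1/2}\exp\big(\tfrac12\theta_A^T\Gamma^A\theta_A\big).$$
The determinant factor lies in $[1/2,2]$, and $\mathbf 1^T\Gamma^A\mathbf 1=a/\{1-(a-1)/(4N)\}$. For bad data, this gives
$$w(A)\le2e^{-20a}\ \text{ if }a\le N/2,\qquad w(B)\ge\tfrac12e^{4N-68}.$$
Thus $\mu_\theta(a\le N/2)\to0$, while $\mu_\theta(a=N/2)\le2e^{-9N}\mu_\theta(\{0\})$.

An update changes $a$ by at most one. Since $\delta_0\le\mu_\theta/\mu_\theta(\{0\})$, the sampler started at 0 reaches $a=N/2$ before time $t$ with probability at most $2Nte^{-9N}$. We take $t=e^{8N}$.

(ii) Integrating out the observations leaves a precision matrix with eigenvalues at least $11/16$. So the empty support is the most likely one, and $\mu(X_B=0)\ge2^{-N}$. Given $X_B=0$, the observations are independent standard normal variables. The data are therefore bad with probability at least $p^N$, for a constant $p\in\,]0,1[$.

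Take $\lceil Np^{-N}\rceil$ independent copies of the model. With probability tending to 1, one copy has bad data. The time $e^{8N}$ exceeds a fixed power of the total number of sites. ∎

## 5 Application

We return to the dynamics of [13], with unit variances and without instantaneous interaction between the zero indicators. Given $X(t-1)=x$, the frame $X(t)$ has density $Z(x)^{-1}\exp Q(y\mid x)$ with respect to $\prod_i\{\delta_0(dy_i)+dy_i\}$. Here
$$Q(y\mid x)=Q_0(y)+\sum_{l,i}\{\alpha_{li}\delta^*(x_l)\delta^*(y_i)+\varepsilon_{li}x_ly_i\},$$
$$Q_0(y)=\sum_i\Big\{a_i\delta^*(y_i)-\frac{y_i^2}2+c_iy_i\Big\}+\sum_{\{i,j\}}k_{ij}y_iy_j.$$
We set the following conditions.

**(D)** (i) The matrices $(\alpha_{li})$ and $(\varepsilon_{li})$ are symmetric.

(ii) $k_{ij}\ge0$, $\varepsilon_{ij}\ge0$ and $\sum_j(k_{ij}+\varepsilon_{ij})\le\rho<1$ for all $i$.

(iii) $\exp(-a_i+\sum_l|\alpha_{li}|)\le z$ and $|c_i|\le(1-\rho)^3/\{2(1+z)\}$ for all $i$.

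The coefficients $\alpha_{li}$ may have either sign. For nonnegative translation invariant coefficients on a torus, the bound $\rho<1$ is exactly the stability condition of the underlying Gaussian autoregression.

**Proposition 2** *Assume (D), with $\rho$ and $z$ fixed. The chain has an invariant law $\pi$ with density proportional to $Z(x)e^{Q_0(x)}$. Count real arithmetic, elementary functions, and uniform and normal draws as single operations.*

*(i) Given $X(0)\sim\pi$, the path $X(0),\dots,X(T)$ can be simulated within total variation $\epsilon$, in expected time polynomial in $n$, $T$ and $1/\epsilon$.*

*(ii) Given $x\sim\pi$, a randomized algorithm returns $Z(x)$ within a factor $e^{\pm\epsilon}$, with probability at least $1-\epsilon$ over $x$ and its own draws. Its expected time is polynomial in $n$ and $1/\epsilon$.*

Proof: The function $\exp\{Q_0(x)+Q(y\mid x)\}$ is integrable by (D)(ii), and symmetric in $(x,y)$ by (D)(i). It thus defines the law of two successive frames of a stationary chain with marginal $\pi$. This law has the form (6) on two copies of $S$. With the first copy observed, it satisfies [C1]–[C3] for $\chi=1/(1-\rho)$.

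(i) Replace each transition by a run of the Gibbs sampler of duration $t$, started at 0. Couple the resulting chain with the exact stationary one until they first differ. By Theorem 2, they differ with probability at most $CTn^2t^{-\kappa}$.

(ii) We use Chib's identity ([5]). Let $y^*$ be a draw of the next frame. Then
$$Z(x)=\exp Q(y^*\mid x)\Big/\prod_ip_i,$$
where $p_i$ is the density of $y_i$ at $y_i^*$, given $x$ and $y_1^*,\dots,y_{i-1}^*$. Under this conditioning, $p_i$ is the mean of the local conditional density of site $i$ at $y_i^*$. That density is an explicit function with values in $[0,1]$.

Suppose first that $y^*$ is an exact draw. The conditioning values then follow the model. Theorem 2 applies to each of these conditionings, since [C2] survives a reduction of the hidden set. By Markov's and Hoeffding's inequalities, polynomially many runs estimate all the $p_i$ within any prescribed inverse polynomial additive error, except with probability $\epsilon/3$.

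It remains to bound the $p_i$ from below. For $L\ge1$ and $\delta>0$,
$$\mathbb P(p_i\le\delta)\le\mathbb P(|y_i^*|>L)+(1+2L)\delta\le CL^{-2}+3L\delta.$$
So, except with probability $\epsilon/3$, all the $p_i$ exceed an inverse polynomial in $n/\epsilon$. The additive errors can then be chosen to give a total error of at most $\epsilon$ on $\ln Z(x)$. Finally, by (i), replacing $y^*$ by an approximate draw adds at most $\epsilon/3$ to the probability of failure. ∎

Theorem 2 also covers the restoration of a noisy image. Let $X$ follow (6) with $c=0$ and $e_{ij}=0$, under [C1] and with $z_i\le z$. Suppose that we observe $X_i+\sigma N_i$ on any subset of the sites, where the $N_i$ are independent standard normal variables. After scaling, the joint law is again of the form (6). Its parameters are at most $1+2\chi(1+\sigma^{-2})$ and $z\sqrt{1+\sigma^{-2}}$. The posterior sampler therefore converges in polynomial time for typical data, at every fixed noise level $\sigma>0$.

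The exponents given by our proofs are small, and we have not tried to optimize them. The proofs also use in an essential way that the data follow the model being sampled. They do not cover misspecified data, competitive interactions, or interactions between the zero indicators of hidden sites.

## References

[1] Abdelghani O., Bauerschmidt R., Bodineau T., Dagallier B., 2026. The Ding–Song–Sun inequality for a class of even ferromagnets. arXiv:2609.08980.

[2] Bauerschmidt R., Dagallier B., 2024. Log-Sobolev inequality for near critical Ising models. *Comm. Pure Appl. Math.* 77, 2568–2576.

[3] Besag J., 1974. Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc.* B 36, 192–236.

[4] Bresler G., Nagaraj D., 2019. Stein's method for stationary distributions of Markov chains and application to Ising models. *Ann. Appl. Probab.* 29, 3230–3265.

[5] Chib S., 1995. Marginal likelihood from the Gibbs output. *J. Amer. Statist. Assoc.* 90, 1313–1321.

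[6] Cugliandolo L.F., Dean D.S., Kurchan J., 1997. Fluctuation-dissipation theorems and entropy production in relaxational systems. *Phys. Rev. Lett.* 79, 2168–2171.

[7] Ding J., Song J., Sun R., 2023. A new correlation inequality for Ising models with external fields. *Probab. Theory Related Fields* 186, 477–492.

[8] El Alaoui A., Eldan R., Gheissari R., Piana A., 2023. Fast relaxation of the random field Ising dynamics. arXiv:2311.06171.

[9] Geman S., Geman D., 1984. Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Trans. Pattern Anal. Mach. Intell.* 6, 721–741.

[10] Goldberg L.A., Jerrum M., 2007. The complexity of ferromagnetic Ising with local fields. *Combin. Probab. Comput.* 16, 43–61.

[11] Guyon X., Hardouin C., 2002. Markov chain Markov field dynamics: models and statistics. *Statistics* 36, 339–363.

[12] Han Y., 2026. Glauber dynamics for random field Ising models on bounded degree graphs and MLSI. arXiv:2605.02002.

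[13] Hardouin C., Crivelli T. Mixed-state spatio-temporal auto-models. Preprint.

[14] Hardouin C., Yao J.F., 2008. Spatial modelling for mixed-state observations. *Electron. J. Statist.* 2, 213–233.

[15] Helmuth T., Perkins W., Petti S., 2023. Approximation algorithms for the random field Ising model. *SIAM J. Discrete Math.* 37, 1610–1629.

[16] Karlin S., Rinott Y., 1980. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10, 467–498.

[17] Martinelli F., Olivieri E., 1994. Approach to equilibrium of Glauber dynamics in the one phase region I. The attractive case. *Comm. Math. Phys.* 161, 447–486.

[18] Mézard M., Montanari A., 2009. *Information, Physics, and Computation.* Oxford University Press.

[19] Ott S., 2020. Weak mixing and analyticity of the pressure in the Ising model. *Comm. Math. Phys.* 377, 675–696.

[20] Peres Y., Winkler P., 2013. Can extra updates delay mixing? *Comm. Math. Phys.* 323, 1007–1016.

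[21] Rebeschini P., van Handel R., 2015. Phase transitions in nonlinear filtering. *Electron. J. Probab.* 20, no. 7.
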